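# Limits of the Learning Guarantee for Finite-Shot Quantum AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive boosting (AdaBoost) combines weak variational quantum classifiers into a weighted vote. Wang, Wang, Qi and Dong proposed a risk bound for it whose complexity term does not depend on the number $T$ of rounds. That term has order $\sqrt{K\log K/n}$ for $K$ trainable Pauli rotations and $n$ samples. The bound fails even on one qubit. We determine what replaces it in binary classification when each base classifier predicts by the majority of an odd number $m$ of shots and training uses exact outcome probabilities. A bound with the same training term then holds for all $T$, and the worst-case sample size at which any such bound becomes small is $\Theta((2m+1)^K)$. The generalization error itself does depend on $T$, but only logarithmically. For $m=1$, readout error $\eta\le1/4$, $K\ge3$ and $T\ge12^{4K}$, the worst-case sample size needed for all weighted votes to generalize to constant accuracy is $3^K\log\min\{T,1/\eta\}$, up to a factor polynomial in $K$.

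## I. Introduction

A learning algorithm must fit its training data and carry that fit over to new data. For a single parameterized quantum circuit (PQC), the second requirement is mild: roughly $K\log K$ samples suffice for $K$ trainable gates [1]. Small noisy circuits often fit poorly, however, which makes it attractive to combine many of them by AdaBoost [2]. How much of the good generalization of one circuit does the ensemble inherit?

Wang et al. [3] proposed that it inherits all of it. Their Theorem 1 states that, with probability $1-\delta$, the boosted classifier has risk
$$R(h)\le e^{-2\sum_t(1/2-\epsilon_t)^2}+12\sqrt{\frac{K\log 7K}{n}}+4\sqrt{\frac Kn}+\sqrt{\frac{\log(1/\delta)}{2n}},\tag{1}$$
where $\epsilon_t$ is the weighted error in round $t$. They read the middle terms as a $T$-independent bound on the generalization error, and ask for a sharper bound when $n/K$ is small.

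Other $T$-independent guarantees pay for a small margin or weak-learning edge. This applies to the classical margin bound [4], the tight bound for AdaBoost [5], bounds based on the $\gamma$-VC dimension [6,7], and a recent bound for boosted noisy quantum models [8]. Without such a parameter, one can view an ensemble with fixed weights as one circuit with $TK$ trainable gates. Ref. [1] then asks for a sample size that is at least linear in $T$.

Physical base classifiers are random, because they use finitely many measurements. Boosting of random classifiers was developed in Refs. [9,10], with emphasis on training error and query complexity. The closest generalization result that we know is that of Banchi et al. [11], who repeat one measurement and take an unweighted majority. AdaBoost instead produces different measurements with arbitrary weights.

Here we give matching upper and lower bounds for such ensembles. Finite measurement makes a bound of the form (1) true, but $K\log K$ must be replaced by $(2m+1)^K$. We also prove a margin-free generalization bound that is logarithmic in $T$ and saturates under readout noise. An explicit circuit shows that the logarithm is necessary.

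Section II sets up the model. Section III treats the risk bound, Section IV treats the generalization error, and Section V lists what remains open.

## II. Finite-Shot Classifier and Quantum AdaBoost

Throughout, $C,c>0$ are universal constants whose values may change, and logarithms are natural.

### A. Finite-Shot Classifier

Let $\mathcal E_\theta$ consist of arbitrary fixed channels and $K$ Pauli rotations $e^{-i\theta_kP_k/2}$ with independent angles. Put $f_\theta(\rho)=\mathrm{Tr}[Z\mathcal E_\theta(\rho)]$. A *shot* runs the circuit on a fresh copy of $\rho$ and measures $Z$. Its outcome is then flipped independently with probability $\eta\in[0,1/2)$.

Fix an odd $m$. A *voter* answers with the majority $\xi\in\{\pm1\}$ of $m$ shots. With $B(q)=\mathbb P[\mathrm{Bin}(m,q)>m/2]$, it answers $+1$ with probability
$$p_\theta(\rho)=B\Big(\frac{1+(1-2\eta)f_\theta(\rho)}2\Big)\in[B(\eta),1-B(\eta)].$$

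A *$T$-vote* $h$ is the sign of $\sum_t\alpha_t\xi_t$, for at most $T$ independent voters with weights $\alpha_t>0$. Its error on an example is
$$\mathrm{err}_h(\rho,y)=\mathbb P\Big[y\sum\nolimits_t\alpha_t\xi_t\le0\Big].$$
The risk $R(h)$ and training error $\widehat R_S(h)$ are the means of $\mathrm{err}_h$ over the data distribution and over an i.i.d. sample $S$ of size $n$. The generalization error is $\mathrm{gen}(h)=R(h)-\widehat R_S(h)$. We write
$$d=(2m+1)^K,\qquad T_\eta=\min\{T,1/B(\eta)\},$$
so that $T_0=T$, and $T_\eta=\min\{T,1/\eta\}$ when $m=1$.

Both lower bounds use the *parity circuit*. It has one output qubit and $K$ pairs, each consisting of a control qubit and a data qubit. Data qubit $k$ is rotated by $R_Y(\theta_k)$, and a Toffoli gate from pair $k$ then acts on the output qubit. Product inputs realize every function
$$f_\theta=\lambda\prod_{k=1}^K\big(1-s_k+s_k\cos(\theta_k-x_k)\big),\qquad |\lambda|\le1,\ s_k\in[0,1],\ x_k\in\mathbb R.\tag{2}$$
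Here $\lambda$ is the initial $Z$ expectation of the output qubit, $s_k$ is the probability that control $k$ is on, and $x_k$ is set by data qubit $k$.

### B. Quantum AdaBoost

We use Algorithm 2 of Ref. [3], with its updates averaged over the voter's answer as in Ref. [9].

> **Algorithm 1.** Set $D_1(i)=1/n$. For $t=1,\dots,T$:
> 1. Choose a voter whose error $\epsilon_t=\sum_iD_t(i)\,\mathbb P[\xi_t(\rho_i)\ne y_i]$ lies in $(0,1/2)$.
> 2. Set $\alpha_t=\frac12\log\frac{1-\epsilon_t}{\epsilon_t}$.
> 3. Set $D_{t+1}(i)=D_t(i)\,\mathbb E[e^{-\alpha_ty_i\xi_t(\rho_i)}]\big/\big(2\sqrt{\epsilon_t(1-\epsilon_t)}\big)$.
>
> Return the resulting vote.

Thus $m$ counts the shots used for prediction. The cost of estimating probabilities during training is not considered. We call $\gamma_t=1/2-\epsilon_t$ the *edge*.

## III. Learning Guarantee for Quantum AdaBoost

### A. Exact Expectation Values

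The base classifiers of Ref. [3] are $\mathrm{sgn}f_\theta$, which corresponds to $m=\infty$. The proof of Eq. (1) treats the zero-one loss as Lipschitz on their convex hull. The familiar overfitting of boosted thresholds shows that the conclusion is false.

Take one qubit with $f_\theta=\cos(\theta-x)$, let $x$ be uniform on $(0,\pi)$, and let the labels be independent fair coins. Every classifier has risk at least $1/2$. On the sample, the base classifiers realize the $2n$ signed thresholds. Two of these differ only at the point of largest weight, so the best edge is always at least $1/(2n)$. Moreover, all $\epsilon_t$ are positive except with probability $2n2^{-n}$. For $n=10^4$, $T=10n^2$ and $\delta=1/2$, the right side of Eq. (1) is below $0.3$.

### B. Learning Guarantee

For finite $m$, the first term of Eq. (1) can be kept exactly. The proof is in Appendix B.

**Theorem 1.** *Let $n\ge d$. With probability at least $1-\delta$, every run of Algorithm 1, of any length, satisfies*
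$$R(h)\le e^{-2\sum_t\gamma_t^2}+C\sqrt{\frac dn}\,\log\frac{en}d+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

The middle term involves neither $T$ nor the edges. It is small once $n$ is a large constant multiple of $d$. The next theorem, proved in Appendix C, shows that this threshold is optimal.

**Theorem 2.** *For every $K$, odd $m$ and $\eta<1/2$, the parity circuit has a set of more than $d/2$ product input states and a number $\gamma\in(0,1/2)$ with the following properties.*

*(a) For every labeling and weighting of these states, some voter has edge $\gamma$. For $m=1$ one can take $\gamma=\frac12(1-2\eta)6^{-K/2}$.*

*(b) For every $n$ and every learning rule, some labeling gives $\mathbb E R(h)\ge1/2-n/d$ under the uniform distribution on these states.*

By (a), AdaBoost can make $e^{-2\sum_t\gamma_t^2}$ arbitrarily small. By (b), for $n\le d/16$ its risk can still exceed $1/4$ with probability at least $1/4$. Hence any guarantee
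$$R(h)\le e^{-2\sum_t\gamma_t^2}+\kappa(K,m,n)$$
with confidence above $3/4$ must have $\kappa\ge1/4$ for all $n\le(2m+1)^K/16$. This holds with or without readout noise, and the labels are deterministic.

## IV. Generalization Error of Weighted Votes

Theorem 1 compares the risk with an upper bound on the training error. We now compare it with the training error itself, for votes trained in any way. Proofs are in Appendices D and E.

### A. Upper Bound

**Theorem 3.** *Let $0<\varepsilon<1$, and suppose that*
$$n\ge C\varepsilon^{-12}\,d\log^4 d\,\log(2T_\eta)+C\varepsilon^{-2}\log(1/\delta).$$
*For every $K$-gate circuit and data distribution, with probability at least $1-\delta$, all $T$-votes satisfy $|\mathrm{gen}(h)|\le\varepsilon$.*

A $T$-vote has $T(K+1)$ real parameters, and no margin or bound on the weights is assumed. Yet the sample size is logarithmic in $T$. With any readout noise it is bounded uniformly in $T$.

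To see why, list the voters by decreasing weight. Once the leading voters have accumulated enough variance on an input, their fluctuations hide everything about the remaining voters except a mean and a variance. A determinant argument shows that the accumulated variance can change substantially only $O(d\log T)$ times. The main work is to describe all these stages together using about $d\log T$ voters.

### B. Lower Bound

**Theorem 4.** *Let $K\ge3$, let $m$ be odd, and suppose that $T_\eta\ge12^{4K}$. The parity circuit has $N\ge c\,3^K(\log T_\eta)/K$ input states with the following properties.*

*(a) For every labeling, some $T$-vote has error at most $1/24$ on each of these states.*

*(b) There is a distribution such that, for $n\le N/2$, with probability at least $1-2e^{-n/200}$, some run of Algorithm 1 with at most $T$ rounds has $\mathrm{gen}(h)\ge1/20$.*

The construction stores labels at many scales of rare measurement outcomes. Seeing an outcome of probability $\beta$ takes about $1/\beta$ voters, and noise erases the scales below $B(\eta)$. In (b), the voters satisfy $\epsilon_t<1/2$ but are chosen adversarially. They need not minimize $\epsilon_t$.

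Let $n^*$ be the smallest sample size from which onward, for every $K$-gate circuit and every distribution, all $T$-votes satisfy $|\mathrm{gen}(h)|\le1/10$ with probability at least $9/10$.

**Corollary 1.** *For $m=1$, $K\ge3$, $\eta\le1/4$ and $T\ge12^{4K}$,*
$$\frac cK\,3^K\log\min\{T,1/\eta\}\le n^*\le CK^4\,3^K\log\min\{T,1/\eta\}.$$

## V. Conclusion

A round-independent guarantee of the form proposed in Ref. [3] holds for finite-shot classifiers, at a worst-case cost of $\Theta((2m+1)^K)$ samples. Controlling the generalization error of all votes also involves $\log T$, until readout noise stops this growth.

The lower bounds concern a particular circuit, and other architectures may do better. We have not optimized the power of $\varepsilon$ in Theorem 3. For $m>1$, the coefficient of $\log T$ is located only between orders $3^K/K$ and $d\log^4d$.

## Appendix A: Technical Lemmas

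**Lemma 1** (Known results).

(i) [12] *A class of indicators of VC dimension $v\ge1$ has Rademacher complexity $\mathfrak R_n\le C\sqrt{v/n}$. With probability $1-\delta$, all its empirical means are within $C\sqrt{(v+\log(1/\delta))/n}$ of their expectations.*

(ii) [13, Theorem 3.3 and Lemma 5.7] *For a $[0,1]$-valued class, with probability $1-\delta$ every expectation exceeds its empirical mean by at most $2\mathfrak R_n+\sqrt{\log(1/\delta)/(2n)}$. Composition with a 1-Lipschitz function does not increase $\mathfrak R_n$.*

(iii) [14] *A list of $s$ polynomials of degree at most $D$ in $k$ real variables has at most $(CDs)^k$ sign patterns, counting zero as a sign.*

(iv) [15] *Let $Q(X,a)$ be the largest probability that $X$ lies in a closed interval of length $a$. For independent variables, $Q(\sum_t X_t,a)\le C(\sum_t(1-Q(X_t,a)))^{-1/2}$.*

(v) [16] *A sum of independent centered $X_t$ with total variance $\sigma^2>0$ is within Wasserstein-1 distance $\sigma^{-2}\sum_t\mathbb E|X_t|^3$ of $\mathcal N(0,\sigma^2)$.*

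(vi) [17] *Let $0<\tau\le1$. A sum $A$ of rank-one positive semidefinite $d\times d$ matrices has a nonnegative reweighting $\tilde A$ with at most $Cd/\tau^2$ terms such that $A\preceq\tilde A\preceq(1+\tau)A$.*

Let $c(\theta)\in\mathbb R^d$ be the tensor product over $k$ of the vectors $(1,\sqrt2\cos j\theta_k,\sqrt2\sin j\theta_k)_{1\le j\le m}$. Then $\|c(\theta)\|^2=d$, and its coordinates are orthonormal functions of uniform $\theta$. Put $v_\theta=p_\theta(1-p_\theta)$.

**Lemma 2.** *For every state $\rho$ there are $x_\rho\in\mathbb R^d$ and $M_\rho\succeq0$, with $\|x_\rho\|\le1$ and $\mathrm{Tr}M_\rho\le1/4$, such that*
$$p_\theta(\rho)=\langle c(\theta),x_\rho\rangle,\qquad v_\theta(\rho)=c(\theta)^\top M_\rho\,c(\theta).$$

*Proof.* The function $p_\theta$ is a trigonometric polynomial of degree at most $m$ in each angle. Parseval's identity bounds $\|x_\rho\|$.

Next, $v_\theta$ is the probability that two independent copies of the voter answer $(+1,-1)$. Purify this experiment. It uses each rotation $2m$ times, and each use is linear in $e^{\pm i\theta_k/2}$. The final vector, projected on this event, therefore has the form $\sum_ic_i(\theta)|\psi_i\rangle$. Take $M_\rho=(\mathrm{Re}\langle\psi_i|\psi_j\rangle)_{ij}$. Its trace is the average of $v_\theta$. ∎

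**Lemma 3.** *Let $b_t$ be independent Bernoulli variables with variances $v_t$. Suppose that $\alpha_1\ge\dots\ge\alpha_T>0$ and $\sum_{t\le j}v_t\ge\Gamma\ge1$. Put $H=\sum_{t\le j}\alpha_tb_t$, and let $Y=\sum_{t>j}\alpha_tb_t$ have mean $\mu$ and variance $\sigma^2$. Let $\tilde\mu$ be a number and $\tilde\sigma\ge0$ a random variable with*
$$|\tilde\mu-\mu|\le9\alpha_j,\qquad\mathbb E|\tilde\sigma-\sigma|\le3\alpha_j+2\sigma/\sqrt\Gamma.$$
*If $G$ is standard normal and $H,\tilde\sigma,G$ are independent, then $H+Y$ and $H+\tilde\mu+\tilde\sigma G$ give each half-line the same probability up to $C/\sqrt\Gamma$.*

*Proof.* By Lemma 1(iv), $H$ lies in an interval of length $s$ with probability at most $C(1+s/\alpha_j)/\sqrt\Gamma$. Changing an independent summand by Wasserstein distance $C\alpha_j$ therefore costs $C/\sqrt\Gamma$. By Lemma 1(v), we may thus replace $Y$ by $\tilde\mu+\sigma G$.

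If $\sigma\le\sqrt\Gamma\alpha_j$, the same argument replaces $\sigma$ by $\tilde\sigma$. Otherwise $\mathbb E|\tilde\sigma/\sigma-1|\le5/\sqrt\Gamma$, and we use that $G$ and $sG$ have Kolmogorov distance at most $C|s-1|$. ∎

**Lemma 4.** *Consider complete binary decision trees of depth $H$ whose tests and leaf functions come from classes of VC dimension at most $v$. These trees have VC dimension at most $C2^Hv$.*

*Proof.* By Sauer's lemma, a node reached by $s$ points has at most $\sum_{i\le v}\binom si\le\lambda^{-v}e^{\lambda s}$ patterns, for any $\lambda\in(0,1]$. Use $\lambda_l=2^{l-H-2}$ at level $l$. Nodes on one level see disjoint sets, so the logarithm of the number of patterns on $n$ points is at most
$$\sum_{l=0}^H\big(\lambda_ln+2^lv\log(1/\lambda_l)\big)\le n/2+C2^Hv.$$
Shattering requires this to be at least $n\log2$. ∎

The last two lemmas give the nearly linear dependence on $d$ in Theorem 3. They are proved in Appendix F. We abbreviate $p_t=p_{\theta_t}$, $v_t=v_{\theta_t}$ and $c_t=c(\theta_t)$.

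**Lemma 5** (Rounding on nested sets). *Let $X_1\supseteq\dots\supseteq X_T$ be sets of states. Let $r_t$ be $\{0,1\}$-valued functions with $\sum_{s\le t}(r_s-p_s)^2\le1/8$ on $X_t$. There is a set $I$ of at most $Cd\log d$ indices such that each $r_t$ agrees on $X_t$ with a linear combination of $(r_s)_{s\in I}$ whose coefficient vector has norm at most $6\sqrt d$.*

**Lemma 6** (Sparse partial sums). *Let $g_1,\dots,g_T\in\mathbb R^q$, $\alpha_1\ge\dots\ge\alpha_T>0$ and $0<\tau\le1$. There are at most $C\tau^{-2}q\log(2+\sum_t\|g_t\|)$ vectors, called corrections, each assigned a time in $\{0,\dots,T\}$, with the following properties.*

- *At most $q$ corrections share a time.*
- *A correction of time $t$ is a multiple of a coordinate vector or of some $g_s$ with $s\le t$.*
- *If $E_j$ is the sum of the corrections of time at most $j$, then for all $j\ge1$ and $\varphi\in\mathbb R^q$,*
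$$\Big|\Big\langle\sum_{t\le j}\alpha_tg_t-E_j,\varphi\Big\rangle\Big|\le\tau\alpha_j\Big(\|\varphi\|_1+\sum_{t\le j}|\langle g_t,\varphi\rangle|\Big).$$
*The left side vanishes for $j=T$.*

## Appendix B: Proof of Theorem 1

For an example $(\rho,y)$ put $u_t=y(2p_t(\rho)-1)$ and
$$L=\mathbb E e^{-y\sum_t\alpha_t\xi_t}=\prod_t(\cosh\alpha_t-u_t\sinh\alpha_t).$$
Then $\mathrm{err}_h\le\min\{1,L\}$. Unrolling the weight update shows that $L$ has empirical mean $e^{-\Lambda}$, where $\Lambda=\sum_t\log\cosh\alpha_t\ge2\sum_t\gamma_t^2$.

Write $\log L=Q-\mu$, where $\mu=\sum_t\alpha_tu_t$, $Q=\sum_t\psi_{\alpha_t}(u_t)$ and
$$\psi_\alpha(u)=\log(\cosh\alpha-u\sinh\alpha)+\alpha u.$$
The function $\psi_\alpha$ is concave. If $X,X'$ are independent signs of mean $u$, Jensen's inequality gives
$$0\le\psi_\alpha(u)=\log\mathbb Ee^{-\alpha(X-u)}\le\log\mathbb Ee^{-\alpha(X-X')}\le2\log\cosh\alpha.$$

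Let $b=\frac12\log(en/d)$ and $\lambda=\min\{1,b/\Lambda\}$. Let $\phi(s)$ be $e^s$ clipped to $[e^{-b},1]$, which is 1-Lipschitz. Then
$$\mathrm{err}_h\le\phi(\lambda Q-\lambda\mu)\le L^\lambda+e^{-b}.$$
By Jensen's inequality, the empirical mean of the middle expression is at most $e^{-\lambda\Lambda}+e^{-b}\le e^{-\Lambda}+2\sqrt{d/n}$.

Since $0\le\lambda Q\le2b$, that expression is unchanged if $\lambda\mu$ is replaced by its clipping $\bar\mu$ to $[0,3b]$. Now
$$\bar\mu=\int_0^{3b}\mathbb 1[\lambda\mu>s]\,ds,\qquad\lambda Q=\lambda\sum_t\int_0^{2\log\cosh\alpha_t}\mathbb 1[\psi_{\alpha_t}(u_t)>s]\,ds.$$
By Lemma 2 and concavity, each indicator tests whether a linear function of $y(x_\rho,1)$ lies in an interval. Such indicators have VC dimension $O(d)$, and the integrals have total mass at most $5b$. So the functions $\lambda Q-\bar\mu$, over all votes, have Rademacher complexity at most $Cb\sqrt{d/n}$. Lemma 1(ii) completes the proof. ∎

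## Appendix C: Proof of Theorem 2

Since $B'(q)$ is proportional to $(q(1-q))^{(m-1)/2}$, the mean answer $u_\theta=2p_\theta-1$ is an odd polynomial in $f_\theta$ of degree exactly $m$. Use the states in Eq. (2) with $s_1=1$, and consider the span of the functions $\theta\mapsto u_\theta(\rho)$.

Varying $\lambda$ shows that this span contains every product $\prod_k(1-s_k+s_k\cos(\theta_k-x_k))^m$. For $k\ge2$, varying $s_k$ isolates $\cos^j(\theta_k-x_k)$ for each $j\le m$. Varying $x_k$ then gives all $2m+1$ frequencies. For $k=1$, the translates of $\cos^m$ give the $m+1$ odd frequencies. Hence there are $N=(m+1)(2m+1)^{K-1}>d/2$ states $\rho_i$ with linearly independent mean answers.

Adding $\pi$ to $\theta_1$ negates all these means. Therefore $w\mapsto\max_\theta\sum_iw_iu_\theta(\rho_i)$ is a norm on $\mathbb R^N$. It is at least $2\gamma\|w\|_1$ for some $\gamma\in(0,1/2)$. Taking $w_i$ to be the weight of $\rho_i$ times its label gives edge at least $\gamma$. Continuity gives edge exactly $\gamma$.

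For $m=1$, choose the states whose factors in Eq. (2) lie in $\{\cos,\sin\}$ for $k=1$ and in $\{1,\cos,\sin\}$ otherwise, with $\lambda=1$. Their functions $f_\theta$ are orthogonal, with mean square at least $2^{-K}$. The norm is then at least $(1-2\eta)2^{-K/2}\|w\|_2\ge(1-2\eta)6^{-K/2}\|w\|_1$. This proves (a).

For (b), choose the labeling uniformly at random. Each unseen state has expected error at least $1/2$. The average risk is therefore at least $\frac12(1-n/N)\ge\frac12-n/d$. ∎

## Appendix D: Proof of Theorem 3

Fix $\Gamma\ge4$. We approximate every $\mathrm{err}_h$, uniformly within $C/\sqrt\Gamma$, by an average of indicators from one class of small VC dimension. The split into leading voters and a Gaussian remainder is inspired by the critical-index method [18]. The use of online leverage scores follows Ref. [19].

An *atom* is a real multiple of one of the following functions of $\rho$: the constant $1$, a coordinate of $x_\rho$, $p_\theta$, $v_\theta$, or $\mathbb 1[p_\theta\ge U]$ for some number $U$.

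**Step 1: Accumulated variance.** By monotonicity of the bound, assume that there are exactly $T$ voters. Order them so that $\alpha_1\ge\dots\ge\alpha_T$, and put
$$V_j=\sum_{t\le j}v_t,\quad X_j=\{\rho:V_j(\rho)\le4\Gamma\},\quad A_j=\mathrm{Id}+\sum_{t\le j}c_tc_t^\top,\quad\ell_t=c_t^\top A_t^{-1}c_t.$$
Let $T'=\min\{T,\lceil2\Gamma/B(\eta)\rceil\}\le3\Gamma T_\eta$. If $T'<T$, then $V_{T'}\ge\Gamma$ on every state.

From $\ell_t=1-\det A_{t-1}/\det A_t$ and $\mathrm{Tr}A_{T'}=d(1+T')$, and by taking a trace, we get
$$\sum_{t\le T'}\ell_t\le d\log(1+T'),\qquad\sum_{t\le j}c_t^\top A_j^{-1}c_t\le d.\tag{D1}$$
Lemma 2 and $cc^\top\preceq(c^\top A^{-1}c)A$ give
$$v_t\le(c_t^\top A_j^{-1}c_t)(V_j+1/4).\tag{D2}$$
Let $r_t=\mathbb 1[p_t\ge1/2]$, so that $|r_t-p_t|\le2v_t$. On $X_j$, for $t\le j$,
$$|r_t-p_t|\le9\Gamma\,c_t^\top A_j^{-1}c_t,\qquad\sum_{s\le j}|r_s-p_s|\le8\Gamma.\tag{D3}$$

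**Step 2: The deterministic part.** For $1\le j\le T'$ we approximate
$$\Delta_j=\sum_{t\le j}\alpha_tr_t+\sum_{t>j}\alpha_tp_t=\sum_{t\le T}\alpha_tp_t+\sum_{t\le j}\alpha_t(r_t-p_t).$$
Call $t\le T'$ *regular* if $\ell_t\le1/(600\Gamma^2)$. By Eq. (D1), at most $C\Gamma^2d\log(1+T')$ indices are irregular. By Eq. (D3), the regular indices satisfy the hypothesis of Lemma 5, since $72/600<1/8$. Let $I$ be the resulting set, and put
$$q=d+|I|\le Cd\log d,\qquad\varphi(\rho)=q^{-1}\big(x_\rho,(r_s(\rho))_{s\in I}\big).$$
Then $\|\varphi\|_1\le1$. For regular $t$ there is $g_t$ with $\|g_t\|\le7q\sqrt d$ and $r_t-p_t=\langle g_t,\varphi\rangle$ on $X_t$. For irregular $t$ put $g_t=0$.

Apply Lemma 6 to $g_1,\dots,g_{T'}$ with $\tau=1/\Gamma$. Convert a coordinate correction into the corresponding atom, and a multiple of a regular $g_s$ into the same multiple of $r_s-p_s$. Add $\alpha_t(r_t-p_t)$ at each irregular time $t$. At time $0$, add $\sum_{t\le T}\alpha_tp_t$ as $d$ coordinate atoms.

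Let $\tilde\Delta_j$ be the sum of the atoms of time at most $j$. Since the sets $X_j$ are nested, Eq. (D3) gives
$$|\tilde\Delta_j-\Delta_j|\le9\alpha_j\ \text{ on }X_j,\qquad\tilde\Delta_{T'}=\Delta_{T'}\ \text{ on }X_{T'}.\tag{D4}$$
There are at most $C\Gamma^2q\log(dT')$ atoms in all, and at most $Cq$ at any time.

Each single $\tilde\Delta_j$, including $\tilde\Delta_0$, also equals a sum of $C\Gamma^2d\log d$ atoms on $X_j$. Indeed, it is a combination of the coordinates of $\varphi$ and the functions $r_s$ with $s\le j$. By Eq. (D1), at most $600\Gamma^2d$ of these $s$ have $c_s^\top A_j^{-1}c_s>1/(600\Gamma^2)$. Lemma 5, with all sets equal to $X_j$, applies to the others.

**Step 3: Blocks.** Give time $t\ge1$ a cost equal to $\ell_t$ plus its number of atoms. Split $\{1,\dots,T'\}$ into consecutive blocks, closing a block when its cost reaches $q$. Each block costs at most $Cq$, and the number of blocks is at most $J=C\Gamma^2\log(dT')$.

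At each endpoint $j$ between blocks, Lemmas 1(vi) and 2 give a sum $\tilde V_j$ of $Cd$ atoms with $V_j\le\tilde V_j\le2V_j$. Run a binary search with the tests $\tilde V_j\ge2\Gamma$. Whether or not these tests are monotone in $j$, it sends $\rho$ to a block $(j_0,j_1]$ such that
$$V_{j_0}<2\Gamma,\qquad\text{and either }V_{j_1}\ge\Gamma\text{ or }j_1=T.\tag{D5}$$
We now define a random classifier for this block and analyze it at a fixed such $\rho$.

**Step 4: A stopping index.** Put $\pi_t=\min\{1,\Gamma\ell_t\}$. Let $\zeta_t,\zeta'_t$ be independent variables equal to $1/\pi_t$ with probability $\pi_t$ and to $0$ otherwise. Let $j$ be the first index of the block at which the counter $\sum_{j_0<t\le j}\zeta_tv_t$ reaches $3\Gamma/2$. If there is none, let $j=j_1$.

At a fixed index $i$, the counter has mean $V_i-V_{j_0}$. If this is at most $2\Gamma$, Eq. (D2) gives $v_t\le5\Gamma\ell_t$ for $t\le i$. The variance is then at most $\sum_{\pi_t<1}v_t^2/\pi_t\le10\Gamma$.

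Apply Chebyshev's inequality at the last index with mean below $\Gamma$, and at the last index with mean at most $2\Gamma$. Unless the latter is $j_1$, its mean exceeds $2\Gamma-1/4$. Together with Eq. (D5), this shows that with probability at least $1-C/\Gamma$,
$$\rho\in X_j,\qquad\text{and either }V_j\ge\Gamma\text{ or }j=T.\tag{D6}$$

**Step 5: The fluctuations.** Condition on a choice of $\zeta$ satisfying Eq. (D6). Put $\sigma_j^2=\sum_{t>j}\alpha_t^2v_t$. By Lemma 1(vi), a sum $\tilde\sigma_{j_1}^2$ of $Cd\Gamma$ atoms approximates $\sigma_{j_1}^2$ on all states with relative error $\Gamma^{-1/2}$. Set
$$\tilde\sigma_j^2=\tilde\sigma_{j_1}^2+\sum_{j<t\le j_1}\zeta'_t\alpha_t^2v_t.$$
For $t>j$, Eq. (D2) and the ordering of the weights give
$$\alpha_t^2v_t\le\ell_t\alpha_t^2(V_t+1/4)\le\ell_t(5\Gamma\alpha_j^2+\sigma_j^2).$$
Hence $\mathrm{Var}(\tilde\sigma_j^2)\le\sigma_j^2(5\alpha_j^2+\sigma_j^2/\Gamma)$. Using $|\tilde\sigma-\sigma|\le|\tilde\sigma^2-\sigma^2|/\sigma$, we obtain
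$$\mathbb E|\tilde\sigma_j-\sigma_j|\le3\alpha_j+2\sigma_j/\sqrt\Gamma.\tag{D7}$$
This also holds if $\sigma_j=0$, since then $\tilde\sigma_j=0$.

Draw independent uniform $U_t\in[0,1]$ and a standard normal $G$. Put $b_t=\mathbb 1[p_t\ge U_t]$ and
$$F=\tilde\Delta_j+\sum_{t\le j}\alpha_t(b_t-r_t)-\frac12\sum_{t\le T}\alpha_t+\tilde\sigma_jG.$$
If $j=T$, Eq. (D4) shows that $F$ has exactly the law of $\frac12\sum_t\alpha_t\xi_t$. Otherwise Lemma 3 applies, by Eqs. (D4), (D6) and (D7). In both cases
$$\big|\mathbb P[yF\le0]-\mathrm{err}_h(\rho,y)\big|\le C/\sqrt\Gamma.$$

Call $t\le j_1$ *active* if $\min\{U_t,1-U_t\}\le9\Gamma c_t^\top A_{\max\{t,j_0\}}^{-1}c_t$. This does not depend on $\rho$. By Eq. (D3), an inactive $t\le j$ has $b_t=r_t$ on $X_j$, so we omit it from $F$.

By Eq. (D1) and the cost of a block, the expected number of active indices and nonzero $\zeta_t,\zeta'_t$ is at most $C\Gamma q$. If the actual number exceeds $\Gamma$ times this bound, let the block output a constant. By Markov's inequality, this and the failure of Eq. (D6) add at most $C/\Gamma$ to the approximation error.

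**Step 6: Counting.** For fixed random choices, the indicator of a block is computed by a program of the following form. It reads a list of at most $L=C\Gamma^2d\log d$ atoms and adds each to one of three registers $P_1,P_2,P_3$. Only multiples of $v_\theta$ go to $P_1$. It stops when $P_1\ge3\Gamma/2$ or the list ends. It then outputs $\mathbb 1[y(P_2\pm\sqrt{\max\{P_3,0\}})\le0]$, with a fixed sign.

To obtain this form, begin the list with the short representation of $\tilde\Delta_{j_0}$, the constant in $F$, and the active terms with $t\le j_0$, all in $P_2$. Put $G^2\tilde\sigma_{j_0}^2$ in $P_3$. Then list the updates in time order, with the counter update last at each time.

There are at most $(Cd)^L$ discrete choices for such a program. Using $\cos\theta_k$ and $\sin\theta_k$ as variables, it has at most $(2K+2)L$ real parameters. On $n$ examples, all threshold atoms and stopping decisions are determined by the signs of $2Ln$ polynomials. Given those signs, the outputs are determined by the signs of $P_2$ and $P_2^2-P_3$. All degrees are at most $4mK+2\le2d$.

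By Lemma 1(iii), there are at most $(CdLn)^{CLK}$ patterns. The programs thus have VC dimension at most $CLK\log(dL)$, and so do the tests of Step 3. By Lemma 4 and $K\le\log d$, the whole tree belongs to a class, independent of $h$, of VC dimension at most
$$CJLK\log(dL)\le C\Gamma^5d\log^4d\,\log(2T_\eta).$$
The deviation bound in Lemma 1(i) extends to averages of members of this class. Choosing $\Gamma=C/\varepsilon^2$ proves the theorem. ∎

## Appendix E: Proof of Theorem 4 and Corollary 1

**Part (a).** Put $k=K-2$, $Q=12^K$ and
$$J=\Big\lfloor\frac{\log T_\eta}{2\log Q}\Big\rfloor-1\ge\frac{\log T_\eta}{6\log Q}.$$
Use voters with $s=\cos\theta_1\in\{\pm1\}$ and $\omega=(\theta_3,\dots,\theta_K)\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}^k$. For $a\in\{0,1,2\}^k$, let $\chi_a(\omega)$ be the product whose $i$th factor is $1$, $\cos\omega_i$ or $\sin\omega_i$, according to $a_i$.

On this grid, the $\chi_a$ are orthogonal, take values in $\{0,\pm1\}$, and satisfy $\sum_\omega\chi_a^2\ge2$. For $a\ne0$, $\chi_a$ is also orthogonal to every $\chi_{a'}^2$, as one sees by adding $\pi$ to a suitable angle.

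For $a\ne0$ and $1\le j\le J$, mix two states from Eq. (2) to obtain $\rho_{a,j}$ with
$$f_\theta(\rho_{a,j})=s\big(1-\tau_j+\tau_j\chi_a(\omega)\big).$$
This gives $N=(3^k-1)J$ states. Say that a voter *fires* if it answers $-s$. This has probability $B(\eta+(1-2\eta)\tau_j(1-\chi_a)/2)$.

Since $Q^{2J+2}\le T_\eta$, the number $\beta_j=Q^{-2j}$ is at least $2B(\eta)$. Choose $\tau_j$ so that the firing probability is $\beta_j$ when $\chi_a=-1$. The firing probability is then at most $\beta_j$. It equals $-\frac12(\beta_j-B(\eta))\chi_a$ plus a combination of $1$ and $\chi_a^2$.

Given labels $y_{a,j}$, let $\nu_j=\sum_{a\ne0}y_{a,j}\chi_a$. For each $\omega$, put $Q^{2j+1}|\nu_j(\omega)|$ voters in group $j$, with angles $\omega$ and $s=\mathrm{sgn}\,\nu_j(\omega)$. The group has at most $12^kQ^{2j+1}$ voters, so there are fewer than $Q^{2J+2}\le T$ in all.

Let $Y_j$ be the sum of the answers in group $j$, and give each of its voters weight $T^{-j}/20$. The first nonzero $Y_j$ then decides the vote. Since $\sum_\omega\nu_j=0$, we have $Y_j=0$ if no voter in the group fires.

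On input $\rho_{a,j}$, an earlier group fires with probability at most $2\cdot12^kQ^{2j-1}\beta_j=2/144$. By orthogonality,
$$y_{a,j}\mathbb EY_j=Q^{2j+1}(\beta_j-B(\eta))\sum_\omega\chi_a^2\ge Q,\qquad\mathrm{Var}\,Y_j\le4\cdot12^kQ.$$
Chebyshev's inequality gives $\mathbb P[y_{a,j}Y_j\le0]\le4/144$. The total error is at most $1/24$.

**Part (b).** Add a state $\rho_*$ with $f_\theta=\cos\theta_1\cos\theta_2$. Give it mass $3/4$, spread the remaining mass uniformly over the $\rho_{a,j}$, and label every state $+1$. By Hoeffding's inequality, the sample frequency of $\rho_*$ lies in $[0.7,0.8]$ with probability at least $1-2e^{-n/200}$.

Take the vote from (a) that assigns $+1$ to the sampled $\rho_{a,j}$ and $-1$ to the others. Algorithm 1 can produce it as follows. The prescribed weights sum to at most $1/20$, so the weight of $\rho_*$ under $D_t$ stays above $0.7e^{-1/10}>0.6$. Varying $\theta_2$ affects only $\rho_*$, and moves its mean answer through $[-1+2B(\eta),1-2B(\eta)]$. In each round, $1-2\epsilon_t$ can therefore take any value in $(0,0.1]$. Choose it to be the hyperbolic tangent of the prescribed weight. The resulting vote satisfies
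$$\mathrm{gen}(h)\ge\frac14\cdot\frac12\cdot\frac{23}{24}-\frac{0.3}{24}-0.05>\frac1{20}.\qquad∎$$

**Corollary 1.** The upper bound is Theorem 3. If $T_\eta\ge12^{4K}$, take the uniform distribution on the $N$ states above, with all labels $+1$. For $n\le N/2$, the vote used in (b) has $\mathrm{gen}(h)\ge23/48-1/24$. Hence $n^*>N/2$.

Otherwise $\log T_\eta=O(K)$, and it suffices to show $n^*\ge c3^K$. Apply Theorem 2 with $n=\lfloor3^K/16\rfloor$. The training error is at most $e^{-2\gamma^2T}<1/10$, while the risk exceeds $1/4$ with probability at least $1/4$. ∎

## Appendix F: Proofs of Lemmas 5 and 6

### 1. Proof of Lemma 5

Scan the indices in order, and let $I$ be the set kept so far. Let $\Sigma_I=(\delta_{ss'}+8\langle c_s,c_{s'}\rangle)_{s,s'\in I}$, and give $\mathbb R^I$ the Euclidean norm
$$\|z\|_I^2=z^\top\Sigma_I^{-1}z=\min_x\Big\{\sum_{s\in I}(z_s-\langle c_s,x\rangle)^2+\frac{\|x\|^2}8\Big\}.$$
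For $\rho\in X_t$ and $I\subseteq\{1,\dots,t\}$, the *row* $(r_s(\rho))_{s\in I}$ has norm at most $1/2$, as one sees by taking $x=x_\rho$.

For the next index $t$, the Schur complement formula gives
$$\|(z,z_t)\|_{I\cup\{t\}}^2=\|z\|_I^2+(z_t-\lambda(z))^2/h.\tag{F1}$$
Here $h=\det\Sigma_{I\cup\{t\}}/\det\Sigma_I\in[1,1+8d]$, and $\lambda$ is linear with $|\lambda(z)|\le\sqrt{8d}\,\|z\|_I$.

Discard $t$ if $|z_t-\lambda(z)|\le\sqrt h\|z\|_I$ throughout the real span of the extended rows from $X_t$. In that case $|z_t|\le6\sqrt d\|z\|_2$ on the span, which gives the required representation of $r_t$. Otherwise keep $t$.

To count the kept indices, consider the sublattice of $\mathbb Z^I$ generated by the current rows. Let $\Phi$ be its covolume in $\|\cdot\|_I$ times $2^{\text{rank}}$, with $\Phi=1$ for the zero lattice. Since the generators have norm at most $1/2$, Hadamard's inequality gives $\Phi\le1$ at all times.

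Passing from $X_{t-1}$ to $X_t$ deletes finitely many distinct rows, and no deletion decreases $\Phi$. Indeed, if the rank is unchanged, we pass to a sublattice. If the rank drops, the covolume is divided by the distance from the deleted row to the remaining span, which is at most $1/2$.

When $t$ is kept, the new lattice projects onto the old one. By Eq. (F1) this projection is orthogonal. There are two cases.

- If the rank is unchanged, then in the coordinates of Eq. (F1) the new span is the graph of a functional of norm greater than $1$. The covolume grows by at least $\sqrt2$.
- If the rank grows, the kernel of the projection is generated by a nonzero integer multiple of $(0,1)$. The covolume is multiplied by the length of that generator, which is at least $h^{-1/2}$.

In both cases $\Phi$ is multiplied by at least $\sqrt{2/h}$. At the end, therefore,
$$2^{|I|}\le\det\Sigma_I=\det\Big(\mathrm{Id}+8\sum_{s\in I}c_sc_s^\top\Big)\le(1+8|I|)^d,$$
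which gives $|I|\le Cd\log d$. ∎

### 2. Proof of Lemma 6

We combine online Lewis weights [20] with greedy projections as in matching pursuit [21]. Split each $g_t$ into equal pieces with the same weight, so that all pieces have norm at most $1$. It suffices to treat the pieces and afterwards assign their corrections to the original times.

Let $W_0=\mathrm{Id}$, and define
$$w_t=(g_t^\top W_{t-1}^{-1}g_t)^{1/2}\le1,\qquad W_t=W_{t-1}+g_tg_t^\top/w_t,$$
omitting terms with $g_t=0$. Write $\|z\|_W^2=z^\top Wz$ and $\bar g=\sum_t\|g_t\|$.

For a unit vector $\varphi$ we have $|\langle g_t,\varphi\rangle|\le w_t\|\varphi\|_{W_T}$. Hence $\|\varphi\|_{W_T}^2\le1+\bar g\|\varphi\|_{W_T}$, and so $\|\varphi\|_{W_T}\le1+\bar g$. Since $\det W_T=\prod_t(1+w_t)$,
$$\sum_tw_t\le4q\log(1+\bar g).\tag{F2}$$

Call $z$ *$t$-reduced* if $\|W_t^{-1}z\|_\infty\le\tau$ and $|g_s^\top W_t^{-1}z|\le\tau w_s$ for all $s\le t$. Expanding $z=W_tW_t^{-1}z$ then gives
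$$|\langle z,\varphi\rangle|\le\tau\Big(\|\varphi\|_1+\sum_{s\le t}|\langle g_s,\varphi\rangle|\Big).\tag{F3}$$
If $z$ is not $t$-reduced, subtract its $W_t^{-1}$-orthogonal projection on an offending coordinate vector or $g_s$. These vectors have $W_t^{-1}$-norm at most $1$ and $w_s$, respectively. Each subtraction therefore lowers $\|z\|^2_{W_t^{-1}}$ by at least $\tau^2$.

Work backward from $z_T=0$, with $\alpha_0=\alpha_1$. Given a $t$-reduced $z_t$, start from $(\alpha_t/\alpha_{t-1})(z_t-g_t)$. Make such subtractions, with respect to $W_{t-1}$, until a $(t-1)$-reduced vector $z_{t-1}$ remains.

Put $\beta=g_t^\top W_t^{-1}z_t$, so that $|\beta|\le w_t$. The rank-one inversion formula gives
$$\|z_t-g_t\|^2_{W_{t-1}^{-1}}-\|z_t\|^2_{W_t^{-1}}=\frac{(1+w_t)\beta^2}{w_t}-2(1+w_t)\beta+w_t^2\le7w_t.$$
The factor $\alpha_t/\alpha_{t-1}\le1$ cannot increase the norm. The total number of subtractions is thus at most $7\tau^{-2}\sum_tw_t$, which Eq. (F2) bounds as required.

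By construction, $\alpha_{t-1}z_{t-1}=\alpha_tz_t-\alpha_tg_t+C_t$, where $C_t$ has one term for each subtraction in that step. Take these terms as the corrections of time $t$. Take the $q$ coordinate components of $-\alpha_0z_0$ as those of time $0$. Telescoping gives
$$\sum_{t\le j}\alpha_tg_t-E_j=\alpha_jz_j.$$
Equation (F3) now gives the error bound, and $z_T=0$ gives exactness at $T$. Finally, if more than $q$ corrections share an original time, replace them by the $q$ coordinate components of their sum. ∎

## References

[1] M. C. Caro et al., Generalization in quantum machine learning from few training data, Nat. Commun. **13**, 4919 (2022).

[2] Y. Freund and R. E. Schapire, J. Comput. Syst. Sci. **55**, 119 (1997).

[3] Y. Wang, X. Wang, B. Qi, and D. Dong, Supervised learning guarantee for quantum AdaBoost, arXiv:2402.02376.

[4] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, Ann. Statist. **26**, 1651 (1998).

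[5] M. M. Høgsgaard, Tight generalization bound for AdaBoost, arXiv:2607.26838.

[6] N. Alon, A. Gonen, E. Hazan, and S. Moran, Boosting simple learners, arXiv:2001.11704.

[7] A. da Cunha, K. G. Larsen, and L.-Y. Zou, Boosting and the expressive power of simple weak learners via the γ-VC dimension, arXiv:2610.10383.

[8] A. Lukianenko, Y. J. Patel, N. Kenbayev, and V. Dunjko, Beyond error mitigation: Using boosting for noisy quantum machine learning, arXiv:2611.25752.

[9] E. Grossmann, A theory of probabilistic boosting, decision trees and matryoshki, arXiv:cs/0607110.

[10] X. Wang, Y. Ma, M.-H. Hsieh, and M. Yung, Quantum speedup in adaptive boosting of binary classification, arXiv:1902.00869.

[11] L. Banchi, J. L. Pereira, S. T. Jose, and O. Simeone, Statistical complexity of quantum learning, arXiv:2309.11617.

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Sec. 8.3.

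[13] M. Mohri, A. Rostamizadeh, and A. Talwalkar, *Foundations of Machine Learning*, 2nd ed. (MIT Press, 2018).

[14] H. E. Warren, Trans. Amer. Math. Soc. **133**, 167 (1968); P. W. Goldberg and M. R. Jerrum, Mach. Learn. **18**, 131 (1995).

[15] B. A. Rogozin, An estimate for concentration functions, Theory Probab. Appl. **6**, 94 (1961).

[16] L. Goldstein, Bounds on the constant in the mean central limit theorem, Ann. Probab. **38**, 1672 (2010).

[17] J. Batson, D. A. Spielman, and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. **41**, 1704 (2012).

[18] R. A. Servedio, Every linear threshold function has a low-weight approximator, Comput. Complexity **16**, 180 (2007).

[19] M. B. Cohen, C. Musco, and J. Pachocki, Online row sampling, APPROX/RANDOM (2016).

[20] D. P. Woodruff and T. Yasuda, Online Lewis weight sampling, SODA (2023).

[21] S. Mallat and Z. Zhang, IEEE Trans. Signal Process. **41**, 3397 (1993).
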